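\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\title{The number of infectives at the first detection of an epidemic\\ in a finite population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider an $SIR$ epidemic with one initial infective in a homogeneously mixing population of size $n$, in which infectives make contacts at rate $\lambda$ and are detected at rate $\delta$. Trapman and Bootsma showed that the number of infectives at the first detection, given that one occurs, is geometrically distributed in the limit $n\to\infty$. We prove that for every $n\ge2$, all rates and every distribution of the infectious period, the total variation error of this law is at most $114\,m_0m_1/(n-1)$. Here $m_0$ is the mean size of an undetected outbreak and $m_1$ is the mean size of a detected outbreak at detection, both in the approximating branching process.

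We also find the correction of order $1/n$ for fixed parameters. It shows that the factor $m_0m_1$ is optimal up to an absolute constant whenever the geometric law has mean at least $2$. If $\delta\to0$ while $\lambda$ and the distribution of the infectious period stay fixed, the error vanishes for a supercritical epidemic if and only if $n\delta\to\infty$. For a critical epidemic with finite variance it vanishes if and only if $n^{2/3}\delta\to\infty$.
\end{abstract}

\section{Introduction}

\subsection{Epidemiological motivation}
The number of infectives present when an outbreak is first noticed determines how much control is needed. Trapman and Bootsma \cite{TB} proved that this number is asymptotically geometric, whatever the distribution of the infectious period. Their theorem lets the population size tend to infinity with all other parameters fixed. Its applications, however, are to herds and hospitals. These are of moderate size, and a noticeable part of them may be infected before anyone is diagnosed. One would therefore like to know how accurate the geometric law is in a given population, and how rare detection may be before the law fails.

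\subsection{The stochastic processes and the results}
We use the model of \cite{TB}. Each pair among $n$ individuals makes contact at rate $\lambda/(n-1)$. Infectious periods are independent copies of a random variable $L$, and each infective is detected at rate $\delta$. Ignoring the depletion of susceptibles gives a branching process.

Our main result, Theorem~\ref{main}, bounds the total variation error of the geometric law by $114\,m_0m_1/(n-1)$, with no assumption on the parameters. Theorem~\ref{sharp} gives the term of order $1/n$ for fixed parameters. It shows that $m_0m_1$ is the right factor, up to an absolute constant, if the geometric law has mean at least $2$.

Corollary~\ref{rare} concerns rare detections. For fixed $\lambda$ and $L$ with $\lambda\EE L>1$, about $\lambda/\delta$ individuals are infected before detection, and the geometric law holds precisely when this number is $o(n)$. For arbitrary, possibly varying, $\lambda$ and $L$ it holds when $\lambda/\delta=o(n^{2/3})$. Critical epidemics show that this exponent cannot be raised.

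\subsection{Earlier work}
The proof in \cite{TB} combines Kitaev's formula for the processor sharing queue \cite{Kit} with the coupling of Ball and Donnelly \cite{BD}. The closest later work is by Lambert and Trapman \cite{LT}. Using the contour process of \cite{Lam}, they explained the geometric law by cutting the branching process at detection into independent pieces, and they found the ages of the infectives. Lemma~\ref{branches} below is their decomposition in a different form. Their results concern the branching process only.

For finite populations, Lef\`evre and Picard \cite{LP} express the exact law at detection in the classical $SIR$ model through Abel--Gontcharoff polynomials. Czuppon et al.\ \cite{Cz} approximate the size at detection in more general models of early spread. We know of no earlier error bound for the geometric law.

The coupling of \cite{BD} lasts for $o(n^{1/2})$ infections. Likelihood ratio arguments extend such approximations to $o(n^{2/3})$ infections \cite{BU,Bar}. To go further we must allow the epidemic and the branching process to differ, and control how their difference changes when one piece is added. Comparing a geometric number of pieces with one more is in the spirit of Stein's method for geometric approximation \cite{PRR}. Treating failed infections as ghosts is a standard device \cite{BD}.

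\subsection{Outline of the paper}
Section~\ref{defs} defines the two processes on one probability space. Section~\ref{rel} states and proves the two theorems. Section~\ref{app} applies them to rare detections, and Section~\ref{ext} discusses extensions and limitations.

\section{Definitions and notation}\label{defs}
Throughout, $n\ge2$, $N:=n-1$, $\lambda,\delta>0$, and $L$ takes values in $(0,\infty]$. For $y>0$, the expressions $e^{-yL}$, $Le^{-yL}$ and $L^2e^{-yL}$ are $0$ when $L=\infty$.

\subsection{The branching process with detections}
The process starts from one newborn individual, the root. Life lengths are independent copies of $L$. Each living individual gives birth at rate $\lambda$ and is detected at rate $\delta$; detections do not affect the process. Let $Z(t)$ be the number alive at time $t$, and $M(t)$ the number born by then, including the root. Let $D$ be the time of the first detection, $w^*$ the detected individual, and $M:=M(D)$. If $D=\infty$, then $M$ is the total progeny. Put
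\[
\pi:=\PP(D=\infty),\qquad \phi:=\delta+\lambda(1-\pi),\qquad p:=\delta/\phi,\qquad q:=1-p .
\]
Conditioning on the life length of the root gives $\pi=\EE e^{-\phi L}$. Note that $q/p=(1-\pi)\lambda/\delta$. We write $K$ for a random variable with $\PP(K=k)=pq^{k-1}$, $k\ge1$, and we define
\[
m_0:=\frac1{1-\lambda\EE[Le^{-\phi L}]},\qquad m_1:=\EE[M\mid D<\infty].
\]
With $\chi(y):=1-(1+y)e^{-y}$ we have
\begin{equation}\label{chi}
1/m_0-p=(\lambda/\phi)\,\EE\chi(\phi L)>0,
\end{equation}
so $1\le m_0<1/p$. We shall see that $m_0=\EE[M\mid D=\infty]$ if $\pi>0$, and that
\begin{equation}\label{m1}
(1-\pi)m_1=1/p-\pi m_0 .
\end{equation}

We write $v\preceq w$ if $v$ is $w$ or an ancestor of $w$. The \emph{clade} of $v$ is $\{w:v\preceq w\}$. The number of individuals born before $v$ is $r_v$. The \emph{history} at a given time is the family tree of the individuals born so far, with their full life lengths and with their birth times measured relative to that time.

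Let $D^+$ be the time from $D$ to the next detection, and let $(D',M')$ be an independent copy of $(D,M)$. For a non-root individual $v$, let $h_v$ be the history just before its birth and $\bar v$ its parent. Let $D_v^+$ be the time from its birth to the next detection outside its clade, and let $(D_v',M_v')$ be the pair $(D,M)$ for its clade. Births and detections are Poisson processes on the same life spans. Hence, for $f\ge0$,
\begin{equation}\label{swap}
\EE\sum_{v}f(h_v,\bar v,D_v^+,D_v',M_v')=\frac\lambda\delta\,\EE\big[f(h,w^*,D^+,D',M');D<\infty\big],
\end{equation}
where $v$ runs over the non-root individuals born before $D$, and $h$ is the history at $D$. Indeed, both sides are $\lambda$ times the expected integral of $f$ over the life spans before $D$. Taking $f=1$ gives $\EE M=1/p$.

\subsection{The $SIR$ epidemic with detections}
Give each individual $v$ of the branching process an independent uniform mark $U_v\in(0,1)$, and classify the individuals in order of birth as follows. Let $n_v$ be the number of real individuals born before $v$, and call $v$ \emph{blocked} if $U_v\le(n_v-1)/N$. An individual $w$ is \emph{real} if no $v\preceq w$ is blocked. Otherwise it is a \emph{ghost}. The root is real.

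After $j$ real births (counting the root), each living real individual has real children at rate $\lambda(n-j)/N$. So the real individuals form the $SIR$ epidemic with one initial infective. Let $I^{(n)}(t)$ be the number of living real individuals and $D^{(n)}$ the first detection time of a real individual. The quantity of interest is the total variation distance
\[
\Delta_n:=\frac12\sum_{k\ge1}\Big|\PP\big(I^{(n)}(D^{(n)})=k\mid D^{(n)}<\infty\big)-pq^{k-1}\Big| .
\]
The theorem of \cite{TB} says that $\Delta_n\to0$ for fixed $\lambda$, $\delta$ and $L$.

\section{The relationship between the finite epidemic and the geometric law}\label{rel}
In this section we prove the following two results.

\begin{theorem}\label{main}
For all $n\ge2$, $\lambda>0$, $\delta>0$ and every distribution of $L$,
\[
\Delta_n\le114\,\frac{m_0m_1}{n-1}.
\]
\end{theorem}

\begin{theorem}\label{sharp}
Fix $\lambda$, $\delta$ and $L$. There is a quadratic polynomial $F$ such that, as $n\to\infty$,
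\begin{equation}\label{expansion}
\PP\big(I^{(n)}(D^{(n)})=k\mid D^{(n)}<\infty\big)=pq^{k-1}\Big(1-\frac{F(k)-\EE F(K)}{n}\Big)+\epsilon_{n,k},
\qquad\sum_k|\epsilon_{n,k}|=o(1/n).
\end{equation}
Its leading coefficient $c$ is given by \eqref{cformula} and satisfies $p^2m_0m_1/9\le c\le p^2m_0m_1$. It is determined by $c$, by $F(0)=1$, and by $\EE F(K)=\EE[\binom{M-1}2\mid D=\infty]$ (read as $0$ if $\pi=0$). Moreover,
\[
\frac{q^2}{270}\,m_0m_1\le\lim_{n\to\infty}n\Delta_n\le114\,m_0m_1 .
\]
\end{theorem}

\subsection{Cutting the outbreak into branches}
Place the time of observation at $0$, and call the individuals alive at that time \emph{survivors}. Let $P_t$ be the law of the history of a process started at $-t$, restricted to the event that there is a survivor and no detection before $0$. Put $\mu:=\lambda\int_0^\infty P_t\,dt$. A \emph{branch} is a history with exactly one survivor, and $\mu_1$ is the restriction of $\mu$ to branches.

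The \emph{spine} of a history is the following line of descent. Start at the root, and stop if the current individual is a survivor. Otherwise move to its last-born child whose clade contains a survivor. At any time between the birth of the root and $0$, the \emph{carrier} is the most recently born member of the spine. It is alive at that time.

Let $e_1,e_2,\dots$ be independent branches with law proportional to $\mu_1$, placed at independent uniform points of a circle. We build a history $\TT_k$ from $e_1,\dots,e_k$. From each of these branches, except the one with the earliest root, move clockwise to the first of them that has an earlier root. Make the root of the former a child of the current carrier of the latter. From now on $K$ is independent of this construction.

\begin{lemma}[cf.\ {\cite[Theorem 2]{LT}}]\label{branches}
The measure $\mu_1$ has mass $q$. Given $D<\infty$, the history at $D$ is distributed as $\TT_K$, and $w^*$ is uniform among the survivors.
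\end{lemma}

\begin{proof}
Consider the clades that contain survivors and whose founders are children, but not members, of the spine. By the definition of the spine, each founder is born to a carrier. Removing these clades leaves a branch with the same spine. Conversely, grafting histories onto the carriers of a branch does not change its spine.

Now fix the birth times and life lengths along a spine starting at $-t$. By the Mecke formula for Poisson processes, the undetected clades with survivors that are born to carriers form a Poisson process, independent of everything else. Its intensity is $\mu$ restricted to roots born after $-t$. The law of a Poisson process with finite intensity $\nu$ is its probability of being empty times $\sum_j\nu^{\otimes j}/j!$. So $\mu$ is obtained from $\mu_1$ by grafting an unordered finite family of later histories, each weighted by $\mu$.

Iterating, the part of $\mu$ with $k$ survivors is obtained as follows. Take $\mu_1^{\otimes k}$ restricted to increasing birth times of the roots, and sum over the $(k-1)!$ ways of attaching each branch but the first to an earlier one. With $k$ survivors, detection occurs at rate $\delta k$. Since $k(k-1)!=k!$, the law of the history on $\{D<\infty,Z(D)=k\}$ is that of $k$ branches drawn from $(\delta/\lambda)\mu_1^{\otimes k}$ and attached in a uniformly chosen way. The circle produces such a choice, because in order of birth each branch falls into a uniform gap of the cyclic order of the earlier ones.

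Finally, $\sum_{k\ge1}(\delta/\lambda)|\mu_1|^k=1-\pi$ forces $|\mu_1|=q$.
\end{proof}

Ancestry within a branch does not depend on $k$. Let $v\in e_i$ and $w\in e_j$, with $i\ne j$ and $i,j\le k$. By following the successive attachments from $e_j$, we see that $v\preceq w$ in $\TT_k$ if and only if both of the following hold.
\begin{itemize}
\item[(A1)] The individual $v$ is on the spine of $e_i$ and is born before the root of $e_j$.
\item[(A2)] Clockwise from $e_j$, the branch $e_i$ is the first of $e_1,\dots,e_k$ whose root is born no later than $v$.
\end{itemize}
In particular, \emph{adding a branch may destroy a relation $v\preceq w$ between individuals already present, but never creates one.}

We quote one further fact, from \cite[Corollary 9 and Proposition 10]{LT}. Under $\mu_1$, the age $a$ and the life length $l$ of the survivor have the measure
\begin{equation}\label{age}
\lambda e^{-\phi a}\,da\;\PP(L\in dl),\qquad0<a<l\le\infty .
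\end{equation}

\subsection{The waiting time until the second detection}
Put $S(t):=\PP(D>t)$ and $\bar S:=1-S$. For a branch $e$, let $\sigma_t(e)$ be the probability that its survivor and the survivor's future descendants are not detected in $(0,t]$. Put
\[
\sigma(t):=\EE\sigma_t(e_1),\qquad\Gamma(t):=\frac1{1-q\sigma(t)} .
\]
Then $\Gamma$ decreases from $\Gamma(0)=1/p$. By \eqref{age}, $q\sigma(\infty)=\lambda\EE[Le^{-\phi L}]$, so $\Gamma(\infty)=m_0$. Lemma~\ref{branches} gives
\begin{equation}\label{second}
(\lambda/\delta)\,\PP(D<\infty,\ Z(D)=k,\ D^+>t)=q^k\sigma(t)^k .
\end{equation}
Let $B(s)$ be the expected number of individuals born before $D-s$, counted on the event $D<\infty$. By \eqref{swap} and \eqref{second},
\begin{equation}\label{B}
B(s)=S(s)-\pi+\sum_{k\ge1}q^k\big(\sigma(s)^kS(s)-\sigma(\infty)^k\pi\big)=\Gamma(s)S(s)-\pi m_0 .
\end{equation}
At $s=0$ this is \eqref{m1}. Since $\EE M=1/p$, it also follows that $\EE[M;D=\infty]=\pi m_0$.

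Let $g(s):=\lambda\EE[e^{-\phi L};L>s]$, which has integral $1-1/m_0$. Its renewal function
\[
W(t):=1+\sum_{j\ge1}\int_0^tg^{*j}(s)\,ds
\]
is nondecreasing from $1$ to $m_0$.

\begin{lemma}\label{gamma}
We have $\Gamma'=-\lambda(S-\pi)\Gamma$ and $\lambda\bar S\Gamma=\phi W-\delta\Gamma$. In particular, $V:=\bar S\Gamma$ is nondecreasing, with $V(0)=0$ and $V(\infty)=(1-\pi)m_0$.
\end{lemma}

\begin{proof}
Let $Y(t):=\exp\int_0^t(\delta+\lambda\bar S(s))\,ds$ for $t\ge0$, and $Y(t):=1$ for $t<0$. An individual with remaining life $l$ and its future descendants avoid detection for a time $t$ with probability $Y(t-l)/Y(t)$. Hence $S(t)Y(t)=\EE Y(t-L)$, and by \eqref{age},
\[
\hat Y(t):=q\sigma(t)Y(t)=\lambda\,\EE\int_0^Le^{-\phi a}Y(t+a-L)\,da .
\]
For $t>0$ we have $Y'=(\delta+\lambda)Y-\lambda\EE Y(t-L)$. Differentiating $\hat Y$ and integrating by parts gives $\hat Y'=\lambda\pi Y-\lambda\EE Y(t-L)+\phi\hat Y$. Thus $(Y-\hat Y)'=\phi(Y-\hat Y)$, and so $Y-\hat Y=pe^{\phi t}$. Therefore $\Gamma=e^{-\phi t}Y/p$, which gives the first identity.

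Next, $Y'=\delta e^{\phi t}+\hat Y'$ says that $\tilde W:=e^{-\phi t}Y'/\delta$ solves $\tilde W=1+g*\tilde W$. As $\tilde W$ is locally bounded, it equals $W$. So $\phi W=(\delta+\lambda\bar S)\Gamma$.
\end{proof}

\subsection{Two sums over ancestors}
For a history with $k$ survivors, define
\[
\kappa(w):=\sum_{v\preceq w}r_v,\qquad
X_1:=\frac1k\sum_{w\text{ survivor}}\kappa(w),\qquad
X_2:=\sum_{w}\frac{\kappa(w)}{r_w+1}.
\]
The probability that $w$ is a ghost is at most $\kappa(w)/N$. The sum $X_2$ will control the indirect effects of ghosts on one another.

\begin{lemma}\label{sums}
$\EE X_1(\TT_K)\le2m_0m_1$ and $\EE X_2(\TT_K)\le5m_0m_1$.
\end{lemma}

\begin{proof}
A branch has mean size $\EE|e_1|=pm_1$. A non-root individual $v$ born before $D$ satisfies $v\preceq w^*$ exactly when $D_v'<D_v^+$. So \eqref{swap} and Lemma~\ref{branches} give
\[
\EE[\kappa(w^*);D<\infty]=\int_0^\infty\sum_{k\ge1}kq^k\,\EE\big[|e_1|\sigma_t(e_1)\big]\sigma(t)^{k-1}\,d\bar S(t)\le pm_1\int_0^\infty\Gamma^2\,d\bar S .
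\]
By Lemma~\ref{gamma}, $\Gamma\le\min\{1/p,\,(1-\pi)m_0/\bar S\}$. Since $\int_0^\infty\min\{a,b/x\}^2dx=2ab$, we obtain
\begin{equation}\label{X1}
\EE[\kappa(w^*);D<\infty]\le2m_0\,\EE[M;D<\infty].
\end{equation}
This is the first claim. For the second we distinguish two cases.

\emph{Case $pm_0\ge1/2$.} Since $r_v\le r_w$ for $v\preceq w$, we have $X_2\le\sum_vM'_v$, summed over the non-root individuals born before $D$. If $D<\infty$, then $D_v^+<\infty$ or $D_v'<\infty$. By \eqref{swap}, \eqref{second} and \eqref{m1},
\[
\EE[X_2;D<\infty]\le\Big(\frac1p-m_0\Big)\EE M+\frac qp\,\EE[M;D<\infty]\le\frac{2(1-\pi)m_1}p\le4(1-\pi)m_0m_1 .
\]

\emph{Case $pm_0<1/2$.} Now \eqref{m1} gives $(1-\pi)m_1\ge1/(2p)$, and hence $\lambda/\delta\le2m_1$. Below, $w$ runs over the non-root individuals born before $D$. From $\kappa(w)=r_w+\kappa(\bar w)$ we get
\[
X_2\le M+\int_0^1\sum_w\kappa(\bar w)z^{r_w-1}\,dz .
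\]
Turn each birth independently into a detection with probability $1-z$. Up to its first detection, the result is the branching process with rates $\lambda_z=\lambda z$ and $\delta_z=\delta+\lambda(1-z)$. We mark its quantities with $z$. The individual $w$ is born before that detection with probability $z^{r_w}$. Also $\pi_z\le\pi$, so $\phi_z=\delta+\lambda-\lambda z\pi_z\ge\phi$ and $m_{0,z}\le m_0$. Applying \eqref{swap}, \eqref{X1} and again \eqref{swap} to this process gives
\[
\EE\sum_w\kappa(\bar w)z^{r_w}=\frac{\lambda_z}{\delta_z}\EE_z[\kappa(w^*);D<\infty]\le2m_0\frac{\lambda_z}{\delta_z}\EE_z[M;D<\infty]=2m_0\,\EE\sum_wr_wz^{r_w}.
\]
Divide by $z$ and integrate over $(0,1)$. The right side becomes $2m_0\EE[M-1]=2m_0(1-\pi)\lambda/\delta$. Hence $\EE X_2(\TT_K)\le m_1+2m_0\lambda/\delta\le5m_0m_1$.
\end{proof}

For $w\in\TT_k$, let $\mathcal A_k(w)$ be the set of $v$ such that $v\preceq w$ in at least one of $\TT_1,\dots,\TT_k$. Define $\kappa^*(w)$, $X_1^*(k)$ and $X_2^*(k)$ in the same way as $\kappa(w)$, $X_1(\TT_k)$ and $X_2(\TT_k)$, but summing over $v\in\mathcal A_k(w)$. The numbers $r_v$ and $r_w$ are still those of $\TT_k$.

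\begin{lemma}\label{star}
$p\,\EE[KX_i^*(K)]\le8\,\EE X_i(\TT_K)$ for $i=1,2$.
\end{lemma}

\begin{proof}
Condition on the unordered collection $\{e_1,\dots,e_k\}$, which determines all the $r_v$. Let $v$ and $w$ lie in different branches and satisfy (A1). Let $\ell$ be the number of branches whose root is born no later than $v$. By (A2), $v\preceq w$ in $\TT_k$ with probability $1/\ell$.

We have $v\in\mathcal A_k(w)$ exactly when $v\preceq w$ at the first stage at which both are present. Consider the $\ell+1$ branches consisting of those just counted and the branch of $w$. The later of the branches of $v$ and $w$ is the $j$th of these to be added with probability $(j-1)/\binom{\ell+1}2$, for $2\le j\le\ell+1$. Given this, (A2) holds at that stage with probability $1/(j-1)$. So $v\in\mathcal A_k(w)$ with probability $2/(\ell+1)\le2/\ell$. It follows that $\EE X_i^*(k)\le2\,\EE X_i(\TT_k)$.

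Next, $X_i(\TT_k)$ is a sum over triples $(u,v,w)$ with $u$ born before $v$. The term of a triple is $\ind(v\preceq w,\ w\text{ survivor})/k$ if $i=1$, and $\ind(v\preceq w)/(r_w+1)$ if $i=2$. Neither increases when a further branch is added. Grouping triples by the branches they occupy, we get
\[
\EE X_i(\TT_k)=\sum_{j=1}^3\binom kj\alpha_j(k),
\]
with each $\alpha_j(k)$ nonincreasing in $k\ge j$. The distribution proportional to $\binom kjq^k$ has mean $(j+1)/p-1\le4/p$. Under it, $k$ and $\alpha_j(k)$ are negatively correlated. Hence $\EE[KX_i(\TT_K)]\le(4/p)\EE X_i(\TT_K)$.
\end{proof}

\subsection{Adding one branch at a time: proof of Theorem~\ref{main}}
Give every individual of every branch an independent uniform mark, and use these same marks to classify the individuals of each $\TT_k$. Let $G_k$ be the number of survivors of $\TT_k$ that are ghosts. Put $I_k:=k-G_k$, with $I_0=G_0=0$.

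\medskip\noindent\emph{Step 1: reduction to $I_K$.} Consider the events
\[
\{D<\infty,\ w^*\text{ real}\}\subset\{D^{(n)}<\infty\}\subset\{D<\infty\}.
\]
On the first of them $D^{(n)}=D$. So the law of $I^{(n)}(D^{(n)})$ given the second, and the law of $I^{(n)}(D)$ given the third, both dominate the measure $\PP(I^{(n)}(D)\in\cdot\,,\ w^*\text{ real}\mid D<\infty)$. The latter of the two laws is that of $I_K$. Their total variation distance is therefore at most
\begin{equation}\label{ghost}
\PP(w^*\text{ is a ghost}\mid D<\infty)\le\EE X_1(\TT_K)/N\le2m_0m_1/N .
\end{equation}

\medskip\noindent\emph{Step 2: records.} Call $j\ge1$ a record if $I_j>\max_{i<j}I_i$, and let $c_k$ be the number of non-records in $\{1,\dots,k\}$. Different records $j$ give different values $I_j\in\{1,\dots,j\}$, and $pq^{I_j-1}\ge pq^{j-1}$. Thus, given the sequence $(I_j)$, the law of $I_K$ and the geometric law have common mass at least $\sum_{j\text{ record}}pq^{j-1}$. Averaging over the sequence gives
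\begin{equation}\label{records}
d_{TV}(I_K,K)\le\PP(K\text{ is not a record})=p\,\EE c_K .
\end{equation}
The running maximum of $(I_j)$ rises only at records, and then by at most $1+(G_{j-1}-G_j)^+$. Hence $k-G_k\le k-c_k+\sum_{j\le k}(G_{j-1}-G_j)^+$, that is,
\begin{equation}\label{ck}
c_k\le\sum_{j\le k}(G_j-G_{j-1})^+ .
\end{equation}

\medskip\noindent\emph{Step 3: how often an individual becomes a ghost.} Fix $k$, and condition on the branches and their positions. Write $\EE'$ for expectation over the marks. A \emph{run} of a property is a maximal interval of stages $j\in\{1,\dots,k\}$ at which it holds. Let $H_w$ be the number of runs of ``$w$ belongs to $\TT_j$ and is a ghost there''. By \eqref{ck},
\[
c_k\le\sum_{w\text{ survivor of }\TT_k}H_w .
\]

For $v\in\TT_k$ and $0\le j\le k$, let $n_v(j)$ be the number of real individuals of $\TT_j$ born before $v$, with $n_v(0)=0$. This makes sense even if $v\notin\TT_j$. Say that $v$ is blocked at stage $j$ if $U_v\le(n_v(j)-1)/N$. Write $u<v$ if $u\in\TT_k$ is born before $v$.

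An individual $u$ passes from being absent or a ghost to being real at most $1+H_u$ times. So the total increase of $n_v(\cdot)$ is at most $\sum_{u<v}(1+H_u)$. The sequence $n_v(\cdot)$ depends only on marks of individuals born before $v$, so it is independent of $U_v$. A run of ``$v$ is blocked'' begins only when the threshold crosses $U_v$ upwards. The expected number of these runs is therefore at most $N^{-1}\sum_{u<v}(1+\EE'H_u)$.

For each $v\in\mathcal A_k(w)$, the stages at which $v\preceq w$ form an interval. The set of stages at which $w$ is a ghost is the union, over these $v$, of the intersections of this interval with the runs of ``$v$ is blocked''. Consequently
\begin{equation}\label{recursion}
\EE'H_w\le\frac1N\sum_{v\in\mathcal A_k(w)}\ \sum_{u<v}(1+\EE'H_u).
\end{equation}

Suppose that $X_2^*(k)\le N/2$. We show by induction on the order of birth that $\EE'H_w\le2\kappa^*(w)/N$. Assume this for all $u<w$, and let $v\in\mathcal A_k(w)$. Every $u<v$ satisfies $u<w$ and $r_u+1\le r_v$. Thus
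\[
\sum_{u<v}\EE'H_u\le\frac{2r_v}N\sum_{u<v}\frac{\kappa^*(u)}{r_u+1}\le r_v ,
\]
and \eqref{recursion} gives the claim for $w$. Summing over survivors, $\EE'c_k\le2kX_1^*(k)/N$.

If instead $X_2^*(k)>N/2$, then $c_k\le k\le2kX_2^*(k)/N$. So in both cases
\[
\EE'c_k\le\frac{2k}N\big(X_1^*(k)+X_2^*(k)\big).
\]
By \eqref{records} and Lemmas~\ref{star} and~\ref{sums},
\[
d_{TV}(I_K,K)\le\frac{2\cdot8\cdot(2+5)\,m_0m_1}N=\frac{112\,m_0m_1}N .
\]
Adding \eqref{ghost} proves Theorem~\ref{main}.\qed

\subsection{The correction of order $1/n$: proof of Theorem~\ref{sharp}}
\emph{Step 1: the expansion.} Put $T:=\int_0^DZ(t)\,dt$. On histories at detection with $M\le n$, the density of the epidemic with respect to the branching process is
\[
\Lambda_n=\prod_{j=1}^{M-1}\Big(1-\frac{j-1}N\Big)\exp\Big(\frac\lambda N\int_0^D(M(t)-1)Z(t)\,dt\Big).
\]
In both models, the number of infections up to the first detection is dominated by a geometric variable, and the total infectious time by an exponential one, uniformly in $n$. So the event $M+\lambda T>N^{1/4}$ has probability $o(1/N)$ in both. Outside it, $N|1-\Lambda_n|\le C(M+\lambda T)^2$ for an absolute constant $C$. Also, pointwise,
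\[
N(1-\Lambda_n)\to\Xi:=\binom{M-1}2-\lambda\int_0^D(M(t)-1)Z(t)\,dt .
\]
Dominated convergence and normalisation give \eqref{expansion}, with $F(k):=\EE[\Xi\mid D<\infty,Z(D)=k]$.

In $\TT_k$, the functions $M(\cdot)$ and $Z(\cdot)$ are sums of independent contributions $M_i(\cdot)$ and $Z_i(\cdot)$ of the branches. Hence $F(k)=1+ak+ck(k-1)$ for some $a$, where
\[
c=\tfrac12(\EE|e_1|)^2-\lambda\int_0^\infty\EE M_1(-s)\,\EE Z_1(-s)\,ds .
\]
By \eqref{B}, $\EE M_1(-s)=pB(s)/(1-\pi)$. By \eqref{swap} and \eqref{second},
\[
\lambda\,\EE\Big[\int_0^{(D-s)^+}Z(t)\,dt;\ D<\infty\Big]=\Gamma(s)-m_0 ,
\]
so $\lambda\EE Z_1(-s)=-p\Gamma'(s)/(1-\pi)$ for almost every $s$. Using $B(0)^2/2=-\int B\,dB$ and $\Gamma-B=V+\pi m_0$, we find
\begin{equation}\label{cformula}
c=\frac{p^2}{(1-\pi)^2}\int_0^\infty B\,dV .
\end{equation}

To find $\EE F(K)$, note that $\binom{M-1}2=\sum_v(r_v-1)$, summed over the non-root individuals born before $D$. Put $A:=(\lambda/\delta)\EE[M-1;D<\infty,D^+=\infty]$. Then \eqref{swap} and its integral form give $\EE[\Xi;D<\infty]=(1-\pi)A$ and $\EE[\binom{M-1}2;D=\infty]=\pi A$. If $\pi=0$, then $L=\infty$ almost surely and $A=0$. This gives the stated value of $\EE F(K)$.

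\medskip\noindent\emph{Step 2: the size of $c$.} Since $B\le B(0)=(1-\pi)m_1$ and $V(\infty)=(1-\pi)m_0$, we have $c\le p^2m_0m_1$. For the lower bound, put
\[
\gamma:=\Gamma-m_0,\qquad\theta:=p\gamma(0)=1-pm_0>0,\qquad x:=m_0-1 .
\]
Then $B=\gamma+V(\infty)-V$, so $\int B\,dV=V(\infty)^2/2+\int\gamma\,dV$. It suffices to show that $\int\gamma\,dV\ge\gamma(0)V(\infty)/9$. By Lemma~\ref{gamma}, $\lambda\,dV=\phi\,dW-\delta\,d\gamma$ on $(0,\infty)$, so this inequality is equivalent to
\begin{equation}\label{J}
J+\frac\theta2\ge\frac{x+\theta}9,\qquad\text{where }J:=\int_{(0,\infty)}\frac{\gamma}{\gamma(0)}\,dW .
\end{equation}
This is clear if $\theta\ge x$. Assume therefore that $\theta<x$, so that $qm_0=x+\theta<2x$.

The measure $dW/x$ on $(0,\infty)$ is the law of $\sum_{i=1}^\nu\xi_i\tilde L_i$, with all variables independent and distributed as follows. The variable $\nu\ge1$ is geometric with mean $m_0$, the $\xi_i$ are uniform on $(0,1)$, and the $\tilde L_i$ have the law of $L$ weighted by $Le^{-\phi L}$. From \eqref{chi} and $\chi(y)\ge y^2e^{-y}/2$,
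\[
\EE\tilde L_1=\frac{m_0}x\,\lambda\EE[L^2e^{-\phi L}]\le\frac{2\theta}{\phi x}.
\]
Lemma~\ref{gamma} gives $-\gamma'\le\phi q/p$, and hence $\gamma(s)/\gamma(0)\ge(1-\phi qs/\theta)^+$. Apply Jensen's inequality to the $\tilde L_i$, and use $2q/x<4/m_0$. This yields
\[
\frac Jx\ge\EE\Big(1-\frac4{m_0}\sum_{i=1}^\nu\xi_i\Big)^+\ge\EE(1-4\mathcal E)^+=4e^{-1/4}-3>\frac19 ,
\]
where $\mathcal E$ is a standard exponential variable. The second inequality holds because $\xi_i$ is stochastically smaller than $\mathcal E$, and a sum of $\nu$ copies of $\mathcal E$ is distributed as $m_0\mathcal E$. This proves \eqref{J}.

\medskip\noindent\emph{Step 3: the lower bound on the error.} Put $f:=F-\EE F(K)$. By \eqref{expansion}, $n\Delta_n\to\frac12\EE|f(K)|$. For integers $j\ge1$ we have
\[
f(k)-2f(k+j)+f(k+2j)=2cj^2,\qquad\EE|f(K+j)|\le q^{-j}\EE|f(K)| .
\]
Hence $2cj^2\le4q^{-2j}\EE|f(K)|$. Take $j=\lfloor1/p\rfloor$. The function $p\mapsto jp(1-p)^{j-1}$ increases on $[0,1/j]$, so $jpq^{j-1}\ge(j/(j+1))^j\ge1/e$. Therefore
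\[
\frac12\EE|f(K)|\ge\frac{cq^2}{4e^2p^2}\ge\frac{q^2m_0m_1}{36e^2}\ge\frac{q^2m_0m_1}{270}.
\]
The upper bound follows from Theorem~\ref{main}.\qed

\section{An application: rare detections}\label{app}
We now let $\delta$ depend on $n$. Write $R_0:=\lambda\EE L$.

\begin{corollary}\label{rare}
For all parameters,
\begin{equation}\label{universal}
\Delta_n\le114\,\frac{(1+\sqrt{\lambda/\delta})^3}{n-1}.
\end{equation}
For fixed $\lambda$ and $L$ the following hold, with $C$ depending only on $\lambda$ and $L$.
\begin{itemize}
\item[(a)] Let $1<R_0\le\infty$. Then $\Delta_n\le C/(n\delta)$ for $\delta\le1$. If $\delta=\delta_n\to0$, then $\Delta_n\to0$ if and only if $n\delta_n\to\infty$.
\item[(b)] Let $R_0=1$ and $\EE L^2<\infty$. Then $\Delta_n\le C/(n\delta^{3/2})$ for $\delta\le1$. If $\delta=\delta_n\to0$, then $\Delta_n\to0$ if and only if $n^{2/3}\delta_n\to\infty$.
\item[(c)] Let $R_0<1$ and $\EE L^2<\infty$. Then $\Delta_n\le C/n$ for all $\delta>0$.
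\end{itemize}
\end{corollary}

\subsection{The upper bounds and the supercritical threshold}
Put $m:=\lambda/\delta$. By \eqref{m1} and $m_0\ge1$,
\begin{equation}\label{diff}
m_1-m_0=\frac{1/p-m_0}{1-\pi}\le m .
\end{equation}
We have $\chi(y)\ge(1-e^{-y})^2/2$. So \eqref{chi} and Jensen's inequality give
\[
\frac1{m_0}\ge p+\frac{q(1-\pi)}2=p+\frac{q^2}{2pm}\ge\max\Big\{p,\frac q{\sqrt m}\Big\}.
\]
As $p+q=1$, it follows that $m_0\le1+\sqrt m$, and then $m_1\le(1+\sqrt m)^2$. This proves \eqref{universal} and the bound in (b).

The function $\psi(y):=y-\lambda(1-\EE e^{-yL})$ is convex on $(0,\infty)$, with $\psi(\phi)=\delta$ and $\psi'(\phi)=1/m_0$. In case (a) it has a root $\alpha>0$ with $\psi'(\alpha)>0$, and $\phi>\alpha$. So $m_0\le1/\psi'(\alpha)$, and \eqref{diff} gives the bound. Conversely, there are never more than $n$ infectives, so $\Delta_n\ge q^n\ge(1-\delta/\alpha)^n$ for $\delta<\alpha$. This stays away from $0$ along any subsequence on which $n\delta_n$ is bounded.

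In case (c), both $1/m_0$ and $p$ are at least $1-R_0$. From \eqref{chi}, \eqref{diff} and $\chi(y)\le y^2/2$ we get $m_1-m_0\le m_0\lambda^2\EE L^2/(2pq)$. For $\delta\le1$ we have $\phi\le1+\lambda$, so $q=\lambda\EE[1-e^{-\phi L}]/\phi$ is bounded away from $0$. For $\delta>1$ we use \eqref{universal}.

\subsection{The critical threshold, through the processor sharing queue}
It remains to prove necessity in (b). Rescale time so that $\lambda=\EE L=1$, and put $\varepsilon:=N^{-1/3}$. We work along a subsequence on which $\delta\le a\varepsilon^2$, for a constant $a$. Since $\psi(y)\sim y^2\EE L^2/2$ as $y\to0$, each of $\phi$, $p$ and $1-\pi$ is of exact order $\sqrt\delta$. In particular, there is a constant $b>0$ with $q\ge e^{-b\varepsilon}$ for large $n$.

Run the epidemic on the clock $\int_0^tI^{(n)}(s)\,ds$, as in \cite{Sel,TB}. It becomes the first busy period $Q$ of a processor sharing queue with workloads distributed as $L$. One customer arrives at time $0$, and $N$ others arrive at independent exponential times with mean $N$. We keep $Q$ at $0$ after the busy period. Then
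\begin{equation}\label{PS}
\PP\big(I^{(n)}(D^{(n)})\ge k,\ D^{(n)}<\infty\big)=\delta\,\EE\int_0^\infty e^{-\delta t}\ind(Q(t)\ge k)\,dt .
\end{equation}

By \eqref{PS}, $\PP(D^{(n)}<\infty)/\delta$ is nonincreasing in $\delta$. Evaluate it at $a'\varepsilon^2$, with $a'\ge a$ so large that the bound \eqref{ghost} is at most $1/2$. At this value $\PP(D^{(n)}<\infty)\ge(1-\pi)/2$. So there is a constant $c_0>0$ such that, along our subsequence,
\begin{equation}\label{detlow}
\PP(D^{(n)}<\infty)\ge c_0\,\delta/\varepsilon .
\end{equation}

Additional arrivals can only increase $Q$. Indeed, as long as each customer has at least as much remaining work in the larger system, that system holds at least as many customers and serves each of them no faster. Let $O_\rho(k)$ be $\EE\int_0^\infty\ind(Q(t)\ge k)\,dt$ when the arrivals after time $0$ are Poisson with intensity $\rho(t)$. A Poisson variable with mean $N$ is at least $N$ with probability at least $1/2$. So \eqref{PS} is at most $2\delta O_\rho(k)$ for $\rho(t)=e^{-t/N}$.

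Put $y:=4b$ and $t_0:=y/\varepsilon^2$. Let $\rho_-$, $\rho_0$ and $\rho_+$ equal $e^{-y\varepsilon}$, $1$ and $e^{y\varepsilon}$ respectively on $[0,t_0]$, and let all three equal $e^{-y\varepsilon}$ afterwards. Then $\rho\le\rho_0=\sqrt{\rho_+\rho_-}$. The Cauchy--Schwarz inequality, applied to the Poisson likelihood ratios, gives
\[
O_\rho(k)\le O_{\rho_0}(k)\le e^{t_0(\cosh(y\varepsilon)-1)}\sqrt{O_{\rho_+}(1)\,O_{\rho_-}(k)} .
\]
The exponential factor is bounded in $n$. For a constant intensity, \eqref{PS} holds with the branching process in place of the epidemic. Letting the detection rate tend to $0$ in its geometric law gives
\[
O_{\rho_-}(k)=\frac{e^{-y\varepsilon(k-1)}}{1-e^{-y\varepsilon}} .
\]

Let $\tau$ be the length of the busy period under $\rho_+$. Then $\EE[\tau\wedge t_0]\le e\,t_0(1-\tilde\pi)$, where the tilde refers to birth rate $e^{y\varepsilon}$ and detection rate $1/t_0$. For these rates,
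\[
e^{y\varepsilon}\psi(\tilde\phi)=(e^{y\varepsilon}-1)\tilde\phi+1/t_0 ,
\]
so $1-\tilde\pi\le\tilde\phi=O(\varepsilon)$ and $\EE[\tau\wedge t_0]=O(1/\varepsilon)$. By optional stopping, the expected workload at time $\tau\wedge t_0$ is $1+(e^{y\varepsilon}-1)\EE[\tau\wedge t_0]=O(1)$. After $t_0$ the workload has drift $-(1-e^{-y\varepsilon})$. Hence $O_{\rho_+}(1)=\EE\tau=O(1/\varepsilon)$.

Combining these estimates with \eqref{detlow}, we find a constant $C'$ such that, for all $k\ge1$ and large $n$,
\[
\Delta_n\ge q^{k-1}-\PP\big(I^{(n)}(D^{(n)})\ge k\mid D^{(n)}<\infty\big)\ge e^{-b\varepsilon(k-1)}-C'e^{-2b\varepsilon(k-1)} .
\]
Take $k=\lceil s/\varepsilon\rceil$ with $s$ large and fixed. Then $\Delta_n$ stays away from $0$ along the subsequence. This completes the proof of Corollary~\ref{rare}.\qed

\section{Extensions, limitations and questions}\label{ext}
Theorem~\ref{main} also holds for $SIS$ and $SIRS$ epidemics with independent, identically distributed immune periods. Attach an immune period to each individual, and let $n_v$ count only those earlier real individuals that are still infectious or immune when $v$ is born. The proof uses only the following properties of $n_v$, which remain true. It is at most $r_v$, it depends only on marks of earlier individuals, and it increases from one stage to the next only when an earlier individual becomes real.

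We have not optimised the constants, and $114$ is too large to give useful numerical bounds for small herds or wards. The lower bound in Theorem~\ref{sharp} concerns the limit $n\to\infty$ at fixed parameters. When $\delta$ varies with $n$, Corollary~\ref{rare} locates the thresholds exactly, but we have not proved that the rates in (a) and (b) are attained all the way up to them.

Finally, Lemma~\ref{branches} relies on the infection rate being constant throughout the life of an individual. The questions about latent periods and varying infectivity raised in \cite{TB} are therefore not addressed here.

\end{document}
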